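\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSPE}{\operatorname{MSPE}}
\allowdisplaybreaks

\title{Repeated Sampling Needs Memory:\\ Minimax Rates for Forward-Only Linear Regression}
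\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradient descent learns without backward passes. In well-conditioned linear regression with $d$ parameters, spending $\ell\leq d$ forward passes on every training sample is known to divide its prediction error by $\ell$. We show that for general bounded designs this gain has to be paid for with memory, and we determine the price. Consider all learners that visit each of $n\geq d^5$ samples once, spend at most $\ell\in[2,d]$ forward passes on it, and keep $W\gtrsim d$ words of memory between samples. Their minimax prediction error is, up to absolute constants,
\[
\frac1n\Big(\frac{d^2}{\ell}+\frac{(d-\ell)^3}{W}\Big).
\]
With linear memory, $0.99d$ forward passes per sample therefore give the same rate as two, and lose a factor $d$ against stochastic gradient descent. For $\ell\leq0.99d$ we also show that spreading the passes over $\nu$ separate visits has the same effect as multiplying the memory by $\nu$, up to at most a logarithmic factor.
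\end{abstract}

\section{Introduction}

Most learning algorithms in use are variants of stochastic gradient descent (SGD), with each gradient supplied by a forward pass and a backward pass. There are two reasons to look for methods that need only the former. Backward passes are hard to reconcile with what is known about the brain \cite{lillicrap20}, and they consume much of the memory needed to train large models \cite{malladi23}. This paper asks whether forward passes can deliver the statistical accuracy of SGD while keeping its small memory.

We study the question in the linear model, where the independent and identically distributed (iid) training samples $(X_1,Y_1),\ldots,(X_n,Y_n)\in\R^d\times\R$ satisfy
\[
Y_i=X_i^\top\theta_\star+\ep_i,\qquad \Sigma:=\E[X_1X_1^\top].
\]
For squared loss and learning rates $\alpha_i$, SGD reads
\begin{equation}\label{eq:sgd}
\theta_i=\theta_{i-1}+\alpha_i(Y_i-X_i^\top\theta_{i-1})X_i .
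\end{equation}
If inputs and parameter are bounded, the average of these iterates, computed with a constant learning rate, has prediction error $O(d/n)$ \cite{bach13}. The method stores two vectors, and the guarantee does not involve the condition number of $\Sigma$.

Forward gradient descent (FGD) \cite{baydin22} uses a derivative in a random direction in place of the gradient. Bos and Schmidt-Hieber \cite{bos24} proved the rate $d^2\log(d)/n$ for it and predicted that reusing samples would close the gap to SGD. Dexheimer and Schmidt-Hieber \cite{dex24} confirmed this. Their method FGD($\ell$) sets $\theta_{i,0}=\theta_{i-1,\ell}$ and
\begin{equation}\label{eq:fgd}
\theta_{i,r}=\theta_{i,r-1}+\alpha_i(Y_i-X_i^\top\theta_{i,r-1})(X_i^\top\xi_{i,r})\,\xi_{i,r},\qquad r=1,\ldots,\ell,
\end{equation}
with independent standard normal vectors $\xi_{i,r}$. They obtain the rate $d^2/((\ell\wedge d)n)$, and read it as evidence that repeated forward passes are a full substitute for the backward pass. Their constants, however, depend on the smallest non-zero eigenvalue of $\Sigma$. Proposition~\ref{prop:fgd} below shows that this dependence cannot be removed for FGD($\ell$). This leaves open what repeated sampling can achieve, by any method, under the assumptions that suffice for SGD.

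Earlier lower bounds restrict either the number of queries per sample or the memory. Schmidt-Hieber and Koolen \cite{shk23} proved the lower bound $d^2/n$ for two queries per sample and isotropic Gaussian design, and multi-point feedback for general convex losses is studied in \cite{agarwal10,duchi15}. These results allow unlimited memory. Memory lower bounds for estimation from fully observed samples go back to \cite{steinhardt15,raz16,sharan19,dagan19}; see \cite{memstat26} for recent progress. In our setting full observation gives no trade-off beyond linear memory, because averaged SGD is already rate-optimal. To our knowledge, no previous lower bound couples the number of forward passes per sample with the memory.

For learners that spend at most $\ell$ forward passes on each sample and carry $W$ words from one sample to the next, we prove the following.
\begin{itemize}
\item The minimax prediction error is of exact order
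\[
\frac1n\Big(\frac{d^2}{\ell}+\frac{(d-\ell)^3}{W}\Big).
\]
The lower bound covers adaptive queries, exact real answers and unlimited computation. The upper bound is attained by a variant of FGD that learns its perturbation directions.
\item If $\ell\leq0.99d$ and the memory holds $m$ vectors, the rate is $d^2/((\ell\wedge m)n)$. Each useful repetition thus costs one stored vector. With linear memory, the rate of SGD is reached only when $\ell\geq d-O(d^{2/3})$.
\item If the $\ell\leq0.99d$ passes may be spread over $\nu$ visits to a sample, then $W$ is replaced by $\nu W$, up to at most a factor $\log n$. With linear memory, spaced repetition can beat consecutive repetition by a factor of order $d$.
\end{itemize}

Section~\ref{sec:model} defines the class of learners and treats FGD($\ell$). The main theorems are in Section~\ref{sec:main}, the optimal learner is described in Section~\ref{sec:alg}, and Section~\ref{sec:conc} discusses limitations. The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.

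\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\I$ for an identity matrix and $\preceq$ for the Loewner order. For $M\succeq0$, let $\|x\|_M^2=x^\top Mx$. We put $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min(a,b)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Mathematical Model and Isotropic Perturbations}\label{sec:model}

Let $\cP_d$ be the set of distributions of $(X,Y)\in\R^d\times\R$ such that
\[
Y=X^\top\theta_\star+\ep,\qquad \|X\|\leq1,\qquad\|\theta_\star\|\leq1,
\]
where $\ep$ is independent of $X$, centered, and has variance at most one. The matrix $\Sigma$ is unknown and may be singular. The mean squared prediction error of an estimator is
\[
\MSPE(\hat\theta)=\E\big[\|\hat\theta-\theta_\star\|_\Sigma^2\big].
\]

A \emph{forward pass} on sample $i$ evaluates the model at a weight vector $v\in\R^d$ chosen by the learner, and returns $X_i^\top v$. This is the query model of \cite{shk23}, except that the label is free. A \emph{word} consists of $\log_2n$ bits.

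\begin{definition}\label{def:learner}
Let $\ell,W,\nu$ be positive integers. An $(\ell,W,\nu)$-learner has free access to a random seed that is independent of the data. It works as follows.
\begin{enumerate}
\item The seed determines a finite schedule $i_1,i_2,\ldots\in[n]$ in which each index occurs at most $\nu$ times.
\item Between visits the learner keeps only a state in $[n^W]$, that is, $W$ words.
\item During visit $t$ it is told $Y_{i_t}$ and performs forward passes on sample $i_t$. Each query, the decision to end the visit, and the next state are measurable functions of $t$, the seed, the current state, and the observations made during this visit.
\item For every seed and every data set, each sample receives at most $\ell$ forward passes in total.
\end{enumerate}
The estimator $\hat\theta$ is a measurable function of the seed and the final state.
\end{definition}

The minimax risk is
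\[
\cR_n(\ell,W,\nu)=\inf_{(\ell,W,\nu)\text{-learners}}\ \sup_{\cP_d}\ \MSPE(\hat\theta).
\]
Neither computation nor scratch space within a visit is restricted. A loss value costs one forward pass and a directional derivative at most two, so the definition covers zeroth-order methods as well as forward gradient methods. The $\ell$ updates in \eqref{eq:fgd} can be computed from $X_i^\top\theta_{i,0}$ and the numbers $X_i^\top\xi_{i,r}$. Up to rounding, FGD($\ell$) is therefore an $(\ell+1,O(d),1)$-learner. With $d$ passes the input can be read completely, so we only consider $\ell\leq d$.

\subsection{Isotropic perturbations}

FGD($\ell$) injects noise into all directions, including those in which the design carries little signal. As a result it does not attain any rate of order $1/n$ uniformly over $\cP_d$, even with averaging and even if $\ell\geq d$.

\begin{proposition}\label{prop:fgd}
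Let $d\geq2$. For all $\ell$ and $n$ there is a distribution in $\cP_d$ with the following property. If FGD($\ell$) is started at zero with any deterministic learning rates, then for all deterministic real weights $w_1,\ldots,w_n$,
\[
\MSPE\Big(\sum_{i=1}^nw_i\theta_{i,\ell}\Big)\geq\frac1{3\sqrt{\ell n}}.
\]
\end{proposition}

\begin{proof}
Let $\mu=1/(2\sqrt{\ell n})$ and $X=(\pm2^{-1/2},\pm\mu^{1/2},0,\ldots,0)^\top$ with independent uniform signs. Let $\theta_\star$ be the second unit vector and $\ep\sim\cN(0,1)$. Put $x=\|X\|^2=\frac12+\mu$ and $a_i=\alpha_i\sum_{r=0}^{\ell-1}(1-\alpha_ix)^r$.

The residuals $R_r=Y_i-X_i^\top\theta_{i,r}$ satisfy $R_r=(1-\alpha_i(X_i^\top\xi_{i,r})^2)R_{r-1}$. Given the past and $(X_i,Y_i)$, the mean of $R_r$ is thus $(1-\alpha_ix)^rR_0$, and the mean of $\theta_{i,\ell}-\theta_{i,0}$ is $a_iR_0X_i$. As $\Sigma$ is diagonal, the second coordinate $t_i$ of $\theta_{i,\ell}$ obeys
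\[
t_i=(1-a_i\mu)t_{i-1}+a_i\mu+D_i
\]
with martingale differences $D_i$. Now condition also on all $X_i^\top\xi_{i,r}$, $r\in[\ell]$. This fixes the residuals, and the second coordinates of the $\xi_{i,r}$ remain independent with variance $1-\mu/x=1/(2x)$. Since $\E R_0^2\geq1$,
\[
\E D_i^2\geq\frac{\alpha_i^2}2\sum_{r=0}^{\ell-1}\E R_r^2\geq\frac{\alpha_i^2}2\sum_{r=0}^{\ell-1}(1-\alpha_ix)^{2r}\geq\frac{a_i^2}{2\ell}.
\]
Solving the recursion gives $\sum_iw_it_i=\sum_ic_i(a_i\mu+D_i)$ with deterministic $c_i$. This sum has mean $s=\mu\sum_ic_ia_i$. By Cauchy--Schwarz its variance is at least $s^2/(2\ell n\mu^2)=2s^2$. The prediction error is therefore at least $\mu((1-s)^2+2s^2)\geq2\mu/3$.
\end{proof}

\section{Prediction Error}\label{sec:main}

The main result determines the minimax risk when each sample is visited once, as in FGD($\ell$).

\begin{theorem}\label{thm:main}
Let $2\leq\ell\leq d$, $W\geq320d$ and $n\geq d^5$. Then
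\[
\cR_n(\ell,W,1)\asymp\frac1n\Big(\frac{d^2}{\ell}+\frac{(d-\ell)^3}{W}\Big).
\]
\end{theorem}

The first term is the rate found in \cite{dex24}. It can be attained without eigenvalue conditions if $W\gtrsim\ell d$. The second term shows that so much memory is also necessary unless $\ell$ is close to $d$. Indeed, for $\ell\leq0.99d$ and $W=md$ the theorem reads
\begin{equation}\label{eq:min}
\cR_n(\ell,md,1)\asymp\frac{d^2}{(\ell\wedge m)\,n}.
\end{equation}
A learner with $O(d)$ words has risk of order at least $d^2/n$ whether it uses two passes per sample or $0.99d$. Averaged SGD achieves $d/n$ with memory of the same order. In general,
\[
\cR_n(\ell,W,1)\lesssim\frac dn\qquad\text{if and only if}\qquad \ell\gtrsim d\quad\text{and}\quad d-\ell\lesssim(dW)^{1/3}.
\]

The second term has the following explanation. Let the signal lie in an unknown subspace of dimension $k\approx(d-\ell)/4$ on which the inputs have small variance. A sample is then informative only about those directions of the subspace that lie almost in the span of the $\ell$ queries. A generic span contains no such direction, and arranging for one takes about $d-\ell$ words. Hence about $j=W/(d-\ell)$ directions can be examined per sample, and estimating $k$ parameters in this way has risk $k^2/(jn)$. A counting principle of this kind, that a short message cannot describe many vectors nearly orthogonal to a random subspace, underlies the lower bounds for nonsmooth convex optimization of Marsden, Sharan, Sidford and Valiant \cite{marsden22}; see also \cite{dagan19,menart26}. Here we have to show in addition that up to $d-4$ adaptively chosen real-valued answers about the current sample do not let the learner evade the count.

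The proof gives two further facts. First, the lower bound remains true if the final estimator sees all labels, queries and answers. What limits the learner is the memory available for choosing its queries. Second, the design need not be extremely ill-conditioned. For $\ell\leq0.99d$, the lower bound holds up to a factor $\log n$ on designs with condition number $O(d)$.

We have not optimized the exponent in $n\geq d^5$, but some polynomial condition is needed. Projected stochastic gradient methods with $\ell$ random directions per sample have error of order $\sqrt{d/(\ell n)}$ in linear memory; compare \cite{duchi15}. For $\ell=d/2$ this is below $d^2/n$ as long as $n$ is much smaller than $d^4$.

The second result allows the learner to return to a sample. The budget $\ell$ still counts all passes that the sample receives.

\begin{theorem}\label{thm:visits}
Under the assumptions of Theorem~\ref{thm:main}, for every $\nu\geq1$,
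\begin{equation}\label{eq:lower}
\cR_n(\ell,W,\nu)\gtrsim\frac1n\Big(\frac{d^2}\ell+\frac{(d-\ell)^3}{\nu W}\Big).
\end{equation}
If $\nu\wedge\ell\geq5\log_2n$, then
\begin{equation}\label{eq:upper}
\cR_n(\ell,W,\nu)\lesssim\frac1n\Big(\frac{d^2}\ell+\frac{d^3}{\nu W}\Big).
\end{equation}
Otherwise \eqref{eq:upper} holds with an additional factor $\log n$.
\end{theorem}

For $\ell\leq0.99d$ the right hand sides of \eqref{eq:lower} and \eqref{eq:upper} are of the same order, so memory and visits enter through their product. In the simulations of \cite{dex24}, which use $\Sigma=\I$ for this comparison, $\ell$ consecutive updates and $\ell$ epochs perform almost equally. For general designs the two access patterns are far apart. If $W\asymp d$ and $5\log_2n\leq\ell\leq0.99d$, then
\[
\cR_n(\ell,W,1)\asymp\frac{d^2}n,\qquad\text{whereas}\qquad\cR_n(\ell,W,\ell)\asymp\frac{d^2}{\ell n}.
\]

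\section{A Rate-Optimal Learner}\label{sec:alg}

Random search becomes insensitive to conditioning if its directions are drawn with covariance close to the inverse Hessian \cite{hansen01,leventhal11,stich16}. The cited methods store a $d\times d$ matrix. We instead generate each direction by a Langevin recursion with stochastic gradients \cite{welling11}, and then run averaged FGD along a small number of stored directions.

The learner has integer parameters $1\leq m\leq p\leq q\leq d$ with $mq\geq d$, and a target accuracy $\lambda\in(0,1]$. Let $L\subseteq\R^d$ be the span of the first $d-q$ unit vectors. These $d-q$ coordinates are read from every input. Let $\hat X_t$ agree with $X_t$ on them, equal $(q/p)X_t$ on a fresh uniformly random set of $p$ of the last $q$ coordinates, and vanish elsewhere. Then
\begin{equation}\label{eq:xhat}
\E[\hat X_t\mid X_t]=X_t,\qquad\E[\|\hat X_t\|^2\mid X_t]\leq q/p.
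\end{equation}
Put
\[
\gamma=\frac p{2d},\qquad\rho=\frac m{20q},\qquad\mu_j=\Big(1-\frac\rho2\Big)^j,
\]
and let $J$ be the last index with $\mu_J\geq\lambda$. Starting from $\theta_0=0$, the learner performs rounds $j=0,\ldots,J$ and returns $\theta_{J+1}$. Round $j$ has two steps. In both we write $\mu=\mu_j$, and each update uses the next sample in the schedule.

\medskip\noindent\textbf{Step 1 (directions).} Let $T=\lceil1/(\gamma\mu)\rceil$. Starting from $\xi_0=0$, compute
\begin{equation}\label{eq:langevin}
\xi_t=(1-\gamma\mu)\xi_{t-1}-\gamma(X_t^\top\xi_{t-1})\hat X_t+\sqrt\gamma\,z_t,\qquad t\in[T],
\end{equation}
with independent $z_t\sim\cN(0,\I)$, and store the last $q$ coordinates of $\xi_T$. Do this $m$ times in succession. Let $\cV$ be the span of $L$ and the $m$ outcomes, and let the columns of $V$ be an orthonormal basis of $\cV$.

\medskip\noindent\textbf{Step 2 (descent).} Let $B=\lceil5000q/\mu\rceil$ if $j<J$, and $B=\lceil5000d/\mu\rceil$ if $j=J$. Starting from $w_0=\theta_j$, compute
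\begin{equation}\label{eq:descent}
w_t=w_{t-1}+\tfrac12VV^\top\big((Y_t-X_t^\top w_{t-1})X_t-\mu w_{t-1}\big),\qquad t\in[B],
\end{equation}
and set $\theta_{j+1}=B^{-1}\sum_{t=0}^{B-1}w_t$.

\medskip
Each update needs at most $d-q+p+1$ forward passes. The learner stores $\theta_j$, the current $\xi_t$, the $m$ shortened directions, the coordinates $V^\top(w_t-\theta_j)$, and their running sum. These are at most $mq+4d\leq5mq$ numbers, since $V$ can be recomputed from the directions. Appendix~\ref{app:upper} shows that $O((qd/p+q^2/m)/\lambda)$ samples give prediction error $O(\lambda)$. Choosing $q\asymp d-\ell+\sqrt d$ and $m\asymp p\wedge(W/q)$ then yields the rate of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

In the linear model with a general bounded design, repeated forward passes match the accuracy of SGD only if the learner reads almost the whole input, has a large memory, or returns to each sample many times. Theorem~\ref{thm:main} gives the exact trade-off between the first two options, and Theorem~\ref{thm:visits} adds the third.

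As in \cite{dex24,shk23,duchi15}, the budget $\ell$ applies to every sample. This matters. Under a budget that only holds on average, one could read a fraction $\ell/d$ of the inputs completely and discard the rest. The memory that we count is the state kept between samples, not the activations stored during a pass.

For $\nu>1$ two gaps remain. The bounds can differ by a factor $\log n$ when $\nu\wedge\ell$ is small, and they can differ by more when $d-\ell=o(d)$. It would also be interesting to know how the trade-off depends on the full spectrum of $\Sigma$, and whether the upper bounds extend to nonlinear models, in which the Hessian changes during training.

\appendix

\section{Proving the Lower Bounds}\label{app:lower}

We prove \eqref{eq:lower}, which contains the lower bound of Theorem~\ref{thm:main}. We bound a Bayes risk, so we may condition on the seed and treat the learner as deterministic. Note that $n\geq32$ and $W\geq d$.

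\paragraph{The prior.} Let $R^2=6(d+\log(100n))$, so that $R^2\lesssim n^{1/5}$. Let $k\in[d]$, $\mu\in(0,1]$ and $h>0$ satisfy
\begin{equation}\label{eq:norm}
kh^2R^2\leq\mu .
\end{equation}
In particular $kh^2\leq1/2$. Draw $U=(u_1,\ldots,u_k)$ uniformly from the $d\times k$ matrices with orthonormal columns. Independently, draw $\beta$ uniformly from $\{-h,h\}^k$. Put
\[
\Gamma=\I-(1-\mu)UU^\top,\qquad b=\sqrt\mu\,U\beta .
\]
Let $Q_{U,\beta}$ be the law of $(X,Y)$, where
\[
Y\sim\cN(0,1),\qquad Z\mid Y\sim\cN(Yb,\Gamma),\qquad X=Z/R .
\]
The pair $(Z,Y)$ is jointly Gaussian with $\E[ZZ^\top]=\Gamma+bb^\top\preceq\frac32\I$ and $\E[ZY]=b$. Hence $Y=X^\top\theta_\star+\ep$, where $\ep$ is independent of $X$, centered, and has variance at most one, and
\[
\theta_\star=R(\Gamma+bb^\top)^{-1}b=\frac{R\,U\beta}{\sqrt\mu\,(1+kh^2)}.
\]
By \eqref{eq:norm}, $\|\theta_\star\|\leq1$. Since $\E\exp(\|Z\|^2/6)\leq2^{d/2}\leq e^d$, the event $\|X\|>1$ has probability at most $1/(100n)$.

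Let $P_{U,\beta}$ be $Q_{U,\beta}$ conditioned on $\|X\|\leq1$. It belongs to $\cP_d$ and has the same $\theta_\star$. The $n$-fold products of the two laws are at total variation distance at most $1/100$. By Cauchy--Schwarz and the Gaussian fourth moment, the event $\|X\|>1$ contributes at most a fraction $\sqrt{3/100}$ to $\E(v^\top X)^2$, for every $v$. The second moment matrix of $X$ under $P_{U,\beta}$ therefore satisfies
\begin{equation}\label{eq:sigma}
\frac{\mu}{2R^2}\I\preceq\Sigma\preceq\frac2{R^2}\I .
\end{equation}
Unless stated otherwise, probabilities in this appendix refer to the prior together with data drawn from $Q_{U,\beta}$.

\paragraph{The transcript.} For the analysis, replace each query by its normalized component orthogonal to the earlier queries on the same sample, and omit it if this component is zero. This does not change the information obtained. After the last visit, extend the directions of each sample to an orthonormal system of size $\ell$ by a fixed rule, and reveal the additional answers. Sample $i$ then has a matrix $V_i\in\R^{d\times\ell}$ of orthonormal directions and answers $V_i^\top Z_i$. The \emph{transcript} consists of all labels and all answers, and it determines $\hat\theta$.

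Fix $U$ and $\beta$. Each direction is a function of the labels and the previous answers. By induction over the queries, the conditional law of $Z_1,\ldots,Z_n$ given these quantities is the product of the laws $\cN(Y_ib,\Gamma)$, each conditioned on its observed linear constraints. So each answer has the conditional Gaussian law that it would have if the directions used so far had been fixed in advance. We use this standard fact twice.

The information carried by a sample is measured by
\[
\cI(V,U)=\mu\tr\big(U^\top V(V^\top\Gamma V)^{-1}V^\top U\big).
\]
The first lemma is Assouad's method in the form used for adaptive sensing \cite{arias13}.

\begin{lemma}\label{lem:assouad}
Assume \eqref{eq:norm}. If $\E[Y_i^2\cI(V_i,U)]\leq\bar\cI$ for all $i\in[n]$ and $h^2\leq k/(4n\bar\cI)$, then every estimator based on the transcript has $\MSPE\geq kh^2/25$ under one of the laws $P_{U,\beta}$.
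\end{lemma}

\begin{proof}
Fix $U$ and $\beta$, and let $\beta^{(j)}$ be $\beta$ with the $j$-th sign reversed. This changes $b$ by $\pm2h\sqrt\mu\,u_j$ and leaves the law of the labels unchanged. Apply the chain rule to the Kullback--Leibler divergence between the two laws of the transcript. Each term compares two Gaussians with equal variance. It depends only on the label of the queried sample and on the directions used on that sample so far. Along every path, the terms belonging to sample $i$ therefore sum to the divergence for a fixed matrix $V_i$, which is
\[
2h^2\mu\,Y_i^2\,u_j^\top V_i(V_i^\top\Gamma V_i)^{-1}V_i^\top u_j .
\]
Sum over $i$ and average over $j$, $\beta$ and $U$. The average divergence is at most $2h^2n\bar\cI/k\leq1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

It follows that the event $\beta_j\,u_j^\top\hat\theta\leq0$ has probability at least $1/4$ on average over $j$. With data from $P_{U,\beta}$, this average is at least $1/4-1/100\geq1/5$. Finally, \eqref{eq:sigma} and the formula for $\theta_\star$ give
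\[
\|\hat\theta-\theta_\star\|_\Sigma^2\geq\frac\mu{2R^2}\sum_{j=1}^k\big(u_j^\top(\hat\theta-\theta_\star)\big)^2\geq\frac{h^2}5\sum_{j=1}^k\mathbf 1\big(\beta_j\,u_j^\top\hat\theta\leq0\big).
\]
Taking expectations proves the claim.
\end{proof}

To bound $\cI$, let $s_1,\ldots,s_k\in[0,1]$ be the eigenvalues of $U^\top(\I-VV^\top)U$. For $\delta\in(0,1]$ define
\[
\Lambda(V,U)=\prod_{j=1}^ks_j,\qquad K(V,U)=\#\{j:s_j\leq\delta^2\}.
\]
With $A=V^\top U$ we have $V^\top\Gamma V=\I-(1-\mu)AA^\top$, and $A^\top A$ has eigenvalues $1-s_j$. Consequently
\begin{equation}\label{eq:angles}
\cI(V,U)=\sum_{j=1}^k\frac{\mu(1-s_j)}{s_j+\mu(1-s_j)}\leq k\wedge\Big(K(V,U)+\frac{k\mu}{\delta^2}\Big),\qquad\det(V^\top\Gamma V)\geq\Lambda(V,U).
\end{equation}
We first treat directions that do not depend on $U$.

\begin{lemma}\label{lem:fixed}
Let $4k\leq d-\ell$ and let $V\in\R^{d\times\ell}$ be deterministic with orthonormal columns. Then, for every integer $j\geq1$,
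\[
\E[\Lambda(V,U)^{-1}]\leq e^d,\qquad\PP(K(V,U)\geq j)\leq(12\,\delta d/k)^{jk}.
\]
\end{lemma}

\begin{proof}
Let $\chi_i$ be the squared distance from $u_i$ to the span of the columns of $V$ and $u_1,\ldots,u_{i-1}$. Given $u_1,\ldots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of a space of dimension $d-i+1$. Almost surely, $\chi_i$ is the squared length of its projection onto a subspace of that space of dimension $d-\ell-i+1$. The $\chi_i$ are thus independent, with laws $\mathrm{Beta}((d-\ell-i+1)/2,\ell/2)$. For $i,t\in[k]$,
\begin{equation}\label{eq:beta}
\E[\chi_i^{-t}]=\prod_{r=1}^t\frac{d-i+1-2r}{d-\ell-i+1-2r}\leq\Big(\frac dk\Big)^t .
\end{equation}
The number $\Lambda$ is the Gram determinant of the vectors $(\I-VV^\top)u_i$. Hence $\Lambda=\prod_i\chi_i$ and $\E\Lambda^{-1}\leq(d/k)^k\leq e^d$.

For the second claim we may assume $j\leq k$. If $K\geq j$, there is a $k\times j$ matrix $O$ with orthonormal columns such that $\|(\I-VV^\top)UO\|\leq\delta$. By the volume argument, the set of $k\times j$ matrices with orthonormal columns has a $\delta$-net in spectral norm with at most $(3/\delta)^{jk}$ elements. Some element $O'$ of the net then satisfies $\|(\I-VV^\top)UO'\|\leq2\delta$.

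For fixed $O'$, the matrix $UO'$ has the law of $(u_1,\ldots,u_j)$. The probability of the last inequality is therefore at most $\PP(\chi_i\leq4\delta^2\text{ for all }i\in[j])$. Markov's inequality and \eqref{eq:beta} with $t=k$ bound this by $(4\delta^2d/k)^{jk}$. A union bound over the net completes the proof.
\end{proof}

The matrix $V_i$ does depend on $U$, both through the states and through the answers on sample $i$. We handle the states by a union bound and the answers by a change of measure.

\begin{proposition}\label{prop:memory}
Let $4k\leq d-\ell$ and $\tau\in[2,n]$. Put $\delta=k\tau^{-1/10}/(12d)$ and $\mu=\delta^2/k$, and assume \eqref{eq:norm}. For every $(\ell,W,\nu)$-learner and every $i\in[n]$,
\[
\E[Y_i^2\cI(V_i,U)]\leq62\,\frac{\nu W\log n}{k\log\tau}.
\]
\end{proposition}

\begin{proof}
Let $x=\nu W\log n/(k\log\tau)\geq1$ and $j=\lceil60x\rceil$. Fix a state for the beginning of each visit to sample $i$. There are at most $n^{\nu W}$ such lists. Run the rules of these visits with the prescribed states, stop after $\ell$ passes if necessary, and orthonormalize and extend the directions as before. This defines a query strategy that involves only sample $i$. If the label is $y$ and the answers are $a\in\R^\ell$, its matrix of directions is a function $V(y,a)$ whose $r$-th column depends only on $y,a_1,\ldots,a_{r-1}$. This function does not depend on $U$ or $\beta$. For the list of states that actually occurs, the strategy produces $V_i$.

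Consider one such strategy and write $V=V(y,a)$. Multiplying the conditional densities of the answers shows that, given $U$ and $\beta$, the density of $(y,a)$ is
\[
(2\pi)^{-(\ell+1)/2}\det(V^\top\Gamma V)^{-1/2}\exp\Big(-\frac{y^2}2-\frac12\|a-yV^\top b\|^2_{(V^\top\Gamma V)^{-1}}\Big).
\]
Since $\Gamma\preceq\I$ and $\|b\|^2\leq1/2$, the squared norm in the exponent is at least
\[
\|a-yV^\top b\|^2\geq\tfrac12\|a\|^2-y^2\|b\|^2\geq\tfrac12(\|a\|^2-y^2).
\]
By \eqref{eq:angles} and $\ell+1\leq d$, the density is therefore at most $2^{d/2}\Lambda(V,U)^{-1/2}\varphi(y,a)$, where $\varphi$ is the density of $\cN(0,2\I)$ on $\R^{\ell+1}$.

Now integrate over $U$ first, with $(y,a)$ fixed. By Cauchy--Schwarz and Lemma~\ref{lem:fixed}, the probability that this strategy achieves $K\geq j$ is at most
\[
2^{d/2}\int\varphi(y,a)\,\E_U\big[\Lambda(V,U)^{-1/2}\mathbf 1(K(V,U)\geq j)\big]\,dy\,da
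\leq(2e)^{d/2}\tau^{-jk/20}\leq n^{d-3\nu W}.
\]
A union bound over all lists of states gives $\PP(K(V_i,U)\geq j)\leq n^{d-2\nu W}\leq1/n$. This step does not require the states to be independent of sample $i$.

On the event $K(V_i,U)<j$, \eqref{eq:angles} gives $\cI(V_i,U)\leq j$. On its complement we use $\cI\leq k$, Cauchy--Schwarz and $\E Y_i^4=3$. Altogether,
\[
\E[Y_i^2\cI(V_i,U)]\leq j+k\sqrt{3/n}\leq j+1\leq62x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
We apply Lemma~\ref{lem:assouad} twice, each time with $h^2=ck/(n\bar\cI)$ for a small absolute constant $c\leq1/4$. Once \eqref{eq:norm} is verified, the lemma gives the lower bound $ck^2/(25n\bar\cI)$.

First take $k=d$ and $\mu=1$. Then $\cI(V,U)=\ell$, so we may take $\bar\cI=\ell$. Condition \eqref{eq:norm} holds for small $c$ because $d^2R^2\lesssim n$. The resulting bound is of order $d^2/(\ell n)$. If $d-\ell<4$, this proves \eqref{eq:lower}.

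Otherwise take $k=\lfloor(d-\ell)/4\rfloor\asymp d-\ell$. Let $\mu=k\tau^{-1/5}/(144d^2)$ be as in Proposition~\ref{prop:memory}, and let $\bar\cI\geq1$ be the bound given there. Since $kd^2\leq n^{3/5}$ and $\tau\leq n$,
\[
\frac{kh^2R^2}\mu\leq\frac{144\,c\,kd^2R^2\tau^{1/5}}n\leq144\,c\,R^2n^{-1/5}.
\]
This is at most one for small $c$, so \eqref{eq:norm} holds. We obtain
\[
\cR_n(\ell,W,\nu)\gtrsim\frac{(d-\ell)^3}{\nu Wn}\cdot\frac{\log\tau}{\log n}.
\]
The choice $\tau=n$, together with the first bound, proves \eqref{eq:lower}.
\end{proof}

By \eqref{eq:sigma}, the designs in the prior have condition number at most $4/\mu$. For $\tau=2$ this is $O(d^2/(d-\ell))$, which proves the remark on condition numbers in Section~\ref{sec:main}.

\section{Analysis of the Rate-Optimal Learner}\label{app:upper}

For Theorem~\ref{thm:visits} the learner will be run on draws with replacement from a fixed data set. The following assumption covers both this case and fresh samples. The learner's own random choices are always independent of the data and the schedule.

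\medskip\noindent\textbf{Assumption (S).} There is a $\sigma$-algebra $\cG_0$ such that the pairs $(X_t,Y_t)$ are iid given $\cG_0$. Each $X_t$ is independent of $\cG_0$, with $\|X_t\|\leq1$ and second moment matrix $\Sigma$. We have $Y_t=X_t^\top\theta_\circ+\ep_t^\circ$ with $\theta_\circ$ measurable with respect to $\cG_0$, and
\[
\E Y_t^2\leq2,\qquad\E[\ep_t^\circ X_t\mid\cG_0]=0,\qquad\E[(\ep_t^\circ)^2X_tX_t^\top]\preceq\Sigma .
\]
Finally, the functions
\[
F_\mu(\theta)=\|\theta-\theta_\circ\|_\Sigma^2+\mu\|\theta\|^2
\]
satisfy $\E[\min F_\mu]\leq2\mu$ for all $\mu\in[\lambda,1]$.

\medskip
Fresh samples from a distribution in $\cP_d$ satisfy (S) with $\cG_0$ trivial and $\theta_\circ=\theta_\star$.

We measure progress modulo the subspace $L$, by means of $G_\mu(\theta)=\min_{u\in L}F_\mu(\theta+u)$. Both $F_\mu$ and $G_\mu$ are nondecreasing in $\mu$. Within a round, let $H=\Sigma+\mu\I$ and $S=H^{1/2}\Pi H^{1/2}$, where $\Pi$ is the orthogonal projection onto $(H^{1/2}L)^\perp$. Then
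\begin{equation}\label{eq:S}
\|x\|_S^2=\min_{u\in L}\|x+u\|_H^2,\qquad S\preceq H\preceq2\I,\qquad SH^{-1}S=S,\qquad\tr(SH^{-1})=q .
\end{equation}
We work in exact arithmetic until Lemma~\ref{lem:round}. The first lemma shows that the subspace $\cV$ captures a fraction of order $m/q$ of any error vector, whatever the condition number.

\begin{lemma}\label{lem:directions}
For every deterministic $x\in\R^d$, the subspace produced in Step 1 satisfies
\[
\E\Big[\min_{v\in\cV}\|x+v\|_H^2\Big]\leq(1-\rho)\|x\|_S^2 .
\]
\end{lemma}

\begin{proof}
Put $\hat H_t=\hat X_tX_t^\top+\mu\I$, so that $\xi_t=(\I-\gamma\hat H_t)\xi_{t-1}+\sqrt\gamma z_t$. For the analysis, continue this recursion for all $t\geq1$. The $\hat H_t$ are iid with mean $H$. By \eqref{eq:xhat} and $\gamma H\preceq\I$, every fixed $v$ satisfies
\begin{equation}\label{eq:onestep}
\|(\I-\gamma H)v\|^2\leq\|v\|^2-\gamma\|v\|_H^2,\qquad\gamma^2\,\E\|(\hat H_t-H)v\|^2\leq\gamma^2\frac qp\|v\|_H^2=\frac{\gamma q}{2d}\|v\|_H^2 .
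\end{equation}

Let $g_t=\E[\xi_t\mid z_1,z_2,\ldots]$. Then $g_t=(\I-\gamma H)g_{t-1}+\sqrt\gamma z_t$, so $g_t$ is centered Gaussian with covariance
\[
\big(\I-(\I-\gamma H)^{2t}\big)(2\I-\gamma H)^{-1}H^{-1}.
\]
This matrix is at most $H^{-1}$ for all $t$, and at least $\frac12(1-e^{-2})H^{-1}$ for $t=T$.

The remainder $r_t=\xi_t-g_t$ obeys $r_t=(\I-\gamma H)r_{t-1}-\gamma(\hat H_t-H)\xi_{t-1}$. Moreover $\E\|\xi_t\|_H^2=\E\|g_t\|_H^2+\E\|r_t\|_H^2\leq d+\E\|r_t\|_H^2$. Hence \eqref{eq:onestep} and $q\leq d$ give
\[
\E\|r_t\|^2\leq\E\|r_{t-1}\|^2-\frac\gamma2\E\|r_{t-1}\|_H^2+\frac{\gamma q}2 .
\]
As $r_0=0$, summing over $t$ shows that all Ces\`aro means of the sequence $\E\|r_t\|_H^2$ are at most $q$. This sequence is nondecreasing. To see this, let $\Phi_{t,s}=(\I-\gamma\hat H_t)\cdots(\I-\gamma\hat H_{s+1})$. Then $r_t=\sqrt\gamma\sum_{s\leq t}(\Phi_{t,s}-\E\Phi_{t,s})z_s$, so
\[
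\E\|r_t\|_H^2=\gamma\sum_{s=1}^t\E\big\|H^{1/2}(\Phi_{t,s}-\E\Phi_{t,s})\big\|_F^2,
\]
and the summands depend only on $t-s$. Therefore $\E\|r_t\|_H^2\leq q$ for every $t$. With \eqref{eq:S} we get $\E\|\xi_T\|_S^2\leq2q$.

The rest of the proof uses only that the $m$ outcomes are independent and that each outcome $\xi$ satisfies
\begin{equation}\label{eq:twofacts}
\E[\xi\mid z_1,z_2,\ldots]=g_T,\qquad\E\|\xi\|_S^2\leq\tfrac52q .
\end{equation}
By Jensen's inequality and \eqref{eq:S},
\[
\E|x^\top S\xi|\geq\E|x^\top Sg_T|\geq\sqrt{(1-e^{-2})/\pi}\,\|x\|_S\geq\tfrac12\|x\|_S .
\]
With the convention $0/0=0$, Cauchy--Schwarz now yields
\[
\E\Big[\min_{c\in\R}\|x+c\xi\|_S^2\Big]=\|x\|_S^2-\E\frac{(x^\top S\xi)^2}{\|\xi\|_S^2}\leq\|x\|_S^2-\frac{(\E|x^\top S\xi|)^2}{\E\|\xi\|_S^2}\leq\Big(1-\frac1{10q}\Big)\|x\|_S^2 .
\]
Minimize along the $m$ independent outcomes one after the other, and then over $L$. This bounds the expectation in the lemma by $(1-1/(10q))^m\|x\|_S^2$. Since $m\leq q$, the factor is at most $1-m/(20q)=1-\rho$.
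\end{proof}

Step 2 is analyzed with a version of the standard bounds for averaged SGD \cite{polyak92,bach13,jain17}. We include the proof because the bound is needed in an arbitrary seminorm.

\begin{lemma}\label{lem:average}
Let the pairs $(A_t,\eta_t)$ be iid given a $\sigma$-algebra $\cG$. Assume that $A_t$ is symmetric and independent of $\cG$, with $\mu\I\preceq A_t\preceq2\I$ and mean $\bar A$. Assume that $\E[\eta_t\mid\cG]=0$ and $\E[\eta_t\eta_t^\top]\preceq\sigma^2\bar A$. Let $x_0$ be $\cG$-measurable and
\[
x_t=(\I-\tfrac12A_t)x_{t-1}+\tfrac12\eta_t,\qquad\bar x=\frac1B\sum_{t=0}^{B-1}x_t .
\]
If $\mu B\geq2$, then for every deterministic $M$ with $0\preceq M\preceq\bar A$,
\[
\E\|\bar x\|_M^2\leq\frac4{\mu B}\E\|x_0\|_{\bar A}^2+\frac{12\sigma^2}B\tr(M\bar A^{-1}).
\]
\end{lemma}

\begin{proof}
Write $x_t=b_t+a_t$, where $b_t$ solves the recursion without the $\eta_t$ from $b_0=x_0$, and $a_t$ solves it from $a_0=0$. Denote their averages by $\bar b$ and $\bar a$. The matrix $A_t$ is independent of $\cG$ and the earlier pairs jointly, and $(\I-A_t/2)^2\preceq\I-A_t/2$. Hence $\E\|b_t\|^2\leq\E\|b_{t-1}\|^2-\frac12\E\|b_{t-1}\|_{\bar A}^2$. Summing and using convexity,
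\[
\E\|\bar b\|_{\bar A}^2\leq\frac2B\E\|x_0\|^2\leq\frac2{\mu B}\E\|x_0\|_{\bar A}^2 .
\]

Given $\cG$, the vector $a_{t-1}$ is centered and independent of $(A_t,\eta_t)$. All mixed moments that are linear in $a_{t-1}$ therefore vanish. By induction,
\begin{equation}\label{eq:stationary}
\E[a_ta_t^\top]\preceq\frac{\sigma^2}2\Big(\I-\frac{\bar A}2\Big)+\frac{\sigma^2}4\bar A=\frac{\sigma^2}2\I .
\end{equation}
The vectors $\zeta_t=\eta_t-(A_t-\bar A)a_{t-1}$ are martingale differences, and
\[
\E[\zeta_t\zeta_t^\top]\preceq\sigma^2\bar A+\tfrac12\sigma^2\E[A_t^2]\preceq2\sigma^2\bar A .
\]
The recursion can be written as $\bar Aa_{t-1}=2(a_{t-1}-a_t)+\zeta_t$. Thus $B\bar A\bar a=-2a_B+\sum_{t=1}^B\zeta_t$, and
\[
\bar A\,\E[\bar a\bar a^\top]\bar A\preceq\frac{4\sigma^2}{B^2}\I+\frac{4\sigma^2}B\bar A\preceq\frac{6\sigma^2}B\bar A .
\]
The claim follows from $\|\bar x\|_M^2\leq2\|\bar b\|_{\bar A}^2+2\|\bar a\|_M^2$.
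\end{proof}

The two lemmas combine to a recursion over the rounds.

\begin{proposition}\label{prop:rounds}
Assume (S) and put $\Delta=qd/p+q^2/m$. There is an absolute constant $C_1\geq1$ such that the learner makes at most $C_1\Delta/\lambda$ updates, and $\E F_\lambda(\theta_{J+1})\leq14\lambda$.
\end{proposition}

\begin{proof}
Round $j<J$ makes $mT+B\lesssim(md/p+q)/\mu_j$ updates, and round $J$ makes $O(d/\lambda)$ further ones. Since $\sum_{j\leq J}1/\mu_j\leq2/(\rho\lambda)$ and $d\leq\Delta$, the first claim follows.

We prove by induction that
\begin{equation}\label{eq:induction}
\E G_{\mu_j}(\theta_j)\leq6\mu_j,\qquad\E F_{\mu_j}(\theta_j)\leq8m\mu_j .
\end{equation}
For $j=0$, we have $\E F_1(0)=\E\|\theta_\circ\|_\Sigma^2\leq\E Y_t^2\leq2$.

Assume \eqref{eq:induction} for some $j\leq J$. Write $\mu=\mu_j$, and let $\cG$ be generated by $\cG_0$ and $\theta_j$. Step 1 uses no labels, so $V$ is independent of $\cG$. Let $w_\star$ minimize $F_\mu$ over $\theta_j+\cV$. If $\theta_\mu$ denotes the global minimizer of $F_\mu$, then
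\[
F_\mu(\theta)=\min F_\mu+\|\theta-\theta_\mu\|_H^2,\qquad G_\mu(\theta)=\min F_\mu+\|\theta-\theta_\mu\|_S^2 .
\]
Apply Lemma~\ref{lem:directions} conditionally on $\cG$ with $x=\theta_j-\theta_\mu$. This gives
\begin{equation}\label{eq:wstar}
\E F_\mu(w_\star)\leq(1-\rho)\E G_\mu(\theta_j)+\rho\,\E[\min F_\mu]\leq(6-4\rho)\mu .
\end{equation}

Next, condition on $V$. By \eqref{eq:descent}, the vectors $x_t=V^\top(w_t-w_\star)$ follow the recursion of Lemma~\ref{lem:average} with
\[
A_t=V^\top(X_tX_t^\top+\mu\I)V,\qquad\bar A=V^\top HV,\qquad\eta_t=V^\top\big((Y_t-X_t^\top w_\star)X_t-\mu w_\star\big).
\]
The mean of $\eta_t$ given $\cG$ and $V$ is $-\frac12V^\top\nabla F_\mu(w_\star)=0$. Its conditional covariance is therefore at most
\[
V^\top\E\big[(Y_t-X_t^\top w_\star)^2X_tX_t^\top\mid\cG,V\big]V\preceq2V^\top\E\big[(\ep_t^\circ)^2X_tX_t^\top\mid\cG_0\big]V+2\|w_\star-\theta_\circ\|_\Sigma^2\,\I .
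\]
Since $L\subseteq\cV$, we have $\|w_\star-\theta_\circ\|_\Sigma^2\leq F_\mu(w_\star)\leq G_\mu(\theta_j)$. Using the independence of $V$ and $\cG$, we obtain
\[
\E[\eta_t\eta_t^\top\mid V]\preceq2V^\top\Sigma V+12\mu\I\preceq14\bar A .
\]
Also $\|x_0\|_{\bar A}^2=F_\mu(\theta_j)-F_\mu(w_\star)\leq F_\mu(\theta_j)$, whose mean given $V$ is at most $8m\mu$.

For $v\in\cV$, the optimality of $w_\star$ implies
\[
G_\mu(w_\star+v)=F_\mu(w_\star)+\|v\|_S^2,\qquad F_\mu(w_\star+v)=F_\mu(w_\star)+\|v\|_H^2 .
\]
We use these identities with $v=\theta_{j+1}-w_\star=V\bar x$. Apply Lemma~\ref{lem:average} with $\sigma^2=14$, once for $M=V^\top SV$ and once for $M=\bar A$. The first matrix has rank at most $m$, because $S$ vanishes on $L$. So $\tr(M\bar A^{-1})$ is at most $m$ in the first case and at most $d$ in the second. Together with \eqref{eq:wstar}, $B\geq5000q/\mu$ and $m\leq d\leq mq$, this gives
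\begin{align}
\E G_\mu(\theta_{j+1})&\leq(6-4\rho)\mu+\frac{200m}B\leq(6-3.2\rho)\mu,\label{eq:G}\\
\E F_\mu(\theta_{j+1})&\leq6\mu+\frac{200d}B\leq6.04\,m\mu .\label{eq:F}
\end{align}
We have $6\mu_{j+1}=(6-3\rho)\mu$ and $8\mu_{j+1}\geq7\mu$. By monotonicity in $\mu$, \eqref{eq:induction} holds for $j+1$.

In the last round $B\geq5000d/\mu_J$, so the middle term of \eqref{eq:F} is at most $6.04\mu_J\leq7\mu_J$. The claim follows from $\lambda\leq\mu_J\leq2\lambda$.
\end{proof}

It remains to fit the learner into a finite set of states. Let $N$ be any upper bound on its number of updates. Then $N\geq5000d/\mu_J\geq1/\lambda$. Whenever a number is stored, round it randomly and without bias to a neighboring multiple of $N^{-10}$.

\begin{lemma}\label{lem:round}
Proposition~\ref{prop:rounds} remains true with rounding. With probability at least $1-\lambda$, no stored number exceeds $N^5$ in absolute value.
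\end{lemma}

\begin{proof}
Rounding a vector changes it by at most $\sqrt dN^{-10}$. In Step 1, the rounding errors $\delta_s$ change the outcome by $\sum_{s\leq T}\Phi_{T,s}\delta_s$. This sum is centered given all $z_t$ and $\hat H_t$. By \eqref{eq:onestep}, $\E\|(\I-\gamma\hat H_t)v\|^2\leq\|v\|^2$ for every fixed $v$. As $\delta_s$ is independent of $\Phi_{T,s}$, the sum has $L^2$-norm at most $T\sqrt dN^{-10}\leq N^{-8}$. So \eqref{eq:twofacts} still holds, and with it Lemma~\ref{lem:directions}.

In Step 2, the stored coordinates follow an affine recursion whose linear part $\I-A_t/2$ is a contraction. For given $\theta_j$ and $V$, rounding thus changes $\theta_{j+1}$ by at most $(B+1)\sqrt dN^{-10}\leq N^{-8}$. The functions $F_\mu^{1/2}$ and $G_\mu^{1/2}$ are $\sqrt2$-Lipschitz. Hence the square roots of the left hand sides of \eqref{eq:G} and \eqref{eq:F} grow by at most $2N^{-8}$. Since $\rho\mu\geq1/N$ and $N\geq5000$, the bounds $(6-3\rho)\mu$ and $7m\mu$ remain valid, and so does the bound $7\mu_J$ in the last round. These are all that the proof uses.

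The same estimates control the stored numbers. We have $\E\|\theta_j\|^2\leq8m$ by \eqref{eq:induction}. Up to the rounding errors just bounded, $\E\|\xi_t\|^2\leq2d/\mu$ by the proof of Lemma~\ref{lem:directions}. Likewise, $\E\|b_t\|^2\leq\E\|x_0\|^2\leq8m$ and \eqref{eq:stationary} give
\[
\E\|w_t-\theta_j\|^2=\E\|b_t+a_t-x_0\|^2\leq3(16m+7d).
\]
Every stored number, including the running sums, therefore has second moment at most $N^3$. At most $N^3$ numbers are stored during the run. By Markov's inequality, one of them exceeds $N^5$ in absolute value with probability at most $N^{-4}\leq\lambda$.
\end{proof}

If a stored number exceeds $N^5$ in absolute value, the learner enters an absorbing state and outputs zero. Since $\|\theta_\star\|_\Sigma^2\leq1$, this increases the $\MSPE$ by at most $\lambda$. If $N\leq n^2$, each stored number takes at most $2N^{15}+1\leq n^{31}$ values. The $5mq$ numbers and the absorbing state then fit into $160mq$ words.

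\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put
\[
u=d-\ell+1,\qquad q=d\wedge\big(2u+2\lceil\sqrt d\,\rceil\big),\qquad p=q-u,\qquad m=p\wedge\Big\lfloor\frac W{160q}\Big\rfloor .
\]
Each sample receives at most $d-q+p+1=\ell$ passes, and $160mq\leq W$. If $q=d$, then $p=\ell-1\geq\ell/2$. Otherwise $p\geq q/2\geq\sqrt d$. In both cases $pq\geq d$ and $qd/p\leq2d^2/\ell$. Moreover $\lfloor W/(160q)\rfloor\geq W/(320q)\geq d/q$, so $mq\geq d$ and the parameters are admissible. Since $q\leq2(d-\ell)+6\sqrt d$,
\[
\Delta\leq\frac{2qd}p+\frac{320q^3}W\lesssim\frac{d^2}\ell+\frac{(d-\ell)^3}W .
\]
Let $\lambda=C_1\Delta/n$. If $\lambda>1$, output zero. Otherwise run the learner on the samples in their given order, with $N=n$. Proposition~\ref{prop:rounds} and Lemma~\ref{lem:round} give $\MSPE\leq15\lambda$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:visits}]
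If $\nu\wedge\ell<5\log_2n$, use Theorem~\ref{thm:main} together with
\[
\frac{d^3}W\leq(\nu\wedge\ell)\Big(\frac{d^2}\ell+\frac{d^3}{\nu W}\Big).
\]
Otherwise let $\nu'=\nu\wedge\lfloor\ell/2\rfloor\geq2\log_2n$, and put
\[
q=d,\qquad p=\lfloor\ell/\nu'\rfloor-1\geq\frac{\ell}{3\nu'},\qquad m=p\wedge\Big\lfloor\frac W{160d}\Big\rfloor,\qquad N=\Big\lfloor\frac{n\nu'}6\Big\rfloor\leq n^2 .
\]
The schedule consists of $N$ independent uniform draws from $[n]$. The probability that some index is drawn more than $\nu'$ times is at most $n(e/6)^{\nu'}\leq1/n$. This event depends only on the seed. If it occurs, the learner makes no visits and outputs zero, which adds at most $1/n$ to the $\MSPE$. Otherwise each sample receives at most $\nu'(p+1)\leq\ell$ passes.

Let $\lambda=C_1\Delta/N$. Since $d^2/p\leq\Delta\leq2d^2/p+320d^3/W$ and $p\nu'\leq d$,
\[
\frac dn\leq\lambda\lesssim\frac1n\Big(\frac{d^2}\ell+\frac{d^3}{\nu W}\Big).
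\]
We may assume $\lambda\leq1$. It remains to show $\MSPE(\hat\theta)\lesssim\lambda$ for the output $\hat\theta$ of the rounded learner with neither of the two abort rules.

Condition on $X_1,\ldots,X_n$ and let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. We verify (S) with $\hat\Sigma$ in place of $\Sigma$. Let $\cG_0$ be generated by $\ep_1,\ldots,\ep_n$, and let $\theta_\circ$ be the least squares solution of minimal norm. The normal equations give $\E[\ep_t^\circ X_t\mid\cG_0]=0$. The vector of residuals is an orthogonal projection of the noise vector, so each residual has second moment at most one. Finally $\E Y_t^2\leq2$, and $\E F_\mu(\theta_\star)\leq d/n+\mu\leq2\mu$ for $\mu\geq\lambda$. Thus (S) holds, and
\[
\E\big[\|\hat\theta-\theta_\star\|_{\hat\Sigma+\lambda\I}^2\mid X_1,\ldots,X_n\big]\leq2\,\E\big[F_\lambda(\hat\theta)+F_\lambda(\theta_\star)\mid X_1,\ldots,X_n\big]\leq32\lambda .
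\]
Let $\kappa$ be the smallest number with $\Sigma\preceq\kappa(\hat\Sigma+\lambda\I)$. Then $\MSPE(\hat\theta)\leq32\lambda\,\E\kappa$.

To bound $\E\kappa$ we use the matrix Chernoff inequality \cite[Theorem~1.1 and Remark~5.3]{tropp12}. It states that if independent positive semi-definite $d\times d$ matrices have norm at most $r$ and their sum has mean $\I$, then the smallest eigenvalue of the sum is below $1/2$ with probability at most $de^{-1/(8r)}$. For $t\geq1$, the inequality
\begin{equation}\label{eq:chernoff}
\hat\Sigma+t\lambda\I\succeq\tfrac12(\Sigma+t\lambda\I)
\end{equation}
implies $\kappa\leq2t$. It always holds if $t\lambda\geq1$. If $t\lambda<1$, apply the Chernoff inequality to the matrices
\[
n^{-1}(\Sigma+t\lambda\I)^{-1/2}(X_iX_i^\top+t\lambda\I)(\Sigma+t\lambda\I)^{-1/2},
\]
whose norm is at most $2/(nt\lambda)\leq2/(dt)$. It shows that \eqref{eq:chernoff} fails with probability at most $de^{-dt/16}$. Hence $\E\kappa\leq2+2\int_1^\infty de^{-dt/16}\,\mathrm dt\leq34$, which completes the proof.
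\end{proof}

\begin{thebibliography}{99}\small

\bibitem{agarwal10} A.~Agarwal, O.~Dekel and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.

\bibitem{arias13} E.~Arias-Castro, E.~J.~Cand\`es and M.~A.~Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{bach13} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.

\bibitem{baydin22} A.~G.~Baydin, B.~A.~Pearlmutter, D.~Syme, F.~Wood and P.~Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

\bibitem{bos24} T.~Bos and J.~Schmidt-Hieber. Convergence guarantees for forward gradient descent in the linear regression model. \emph{J. Statist. Plann. Inference}, 2024. arXiv:2309.15001.

\bibitem{dagan19} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.

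\bibitem{dex24} N.~Dexheimer and J.~Schmidt-Hieber. Improving the convergence rates of forward gradient descent with repeated sampling. arXiv:2411.17567, 2024.

\bibitem{duchi15} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem{hansen01} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evol. Comput.} 9, 2001.

\bibitem{jain17} P.~Jain, S.~M.~Kakade, R.~Kidambi, P.~Netrapalli, V.~K.~Pillutla and A.~Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). \emph{FSTTCS}, 2017.

\bibitem{leventhal11} D.~Leventhal and A.~S.~Lewis. Randomized Hessian estimation and directional search. \emph{Optimization} 60, 2011.

\bibitem{lillicrap20} T.~P.~Lillicrap, A.~Santoro, L.~Marris, C.~J.~Akerman and G.~Hinton. Backpropagation and the brain. \emph{Nat. Rev. Neurosci.} 21, 2020.

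\bibitem{malladi23} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D.~Lee, D.~Chen and S.~Arora. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.

\bibitem{marsden22} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.

\bibitem{memstat26} Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

\bibitem{menart26} M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem{polyak92} B.~T.~Polyak and A.~B.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.

\bibitem{raz16} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.

\bibitem{shk23} J.~Schmidt-Hieber and W.~M.~Koolen. Hebbian learning inspired estimation of the linear regression parameters from queries. arXiv:2311.03483, 2023.

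\bibitem{sharan19} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.

\bibitem{steinhardt15} J.~Steinhardt and J.~Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.

\bibitem{stich16} S.~U.~Stich, C.~L.~M\"uller and B.~G\"artner. Variable metric random pursuit. \emph{Math. Program.} 156, 2016.

\bibitem{tropp12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{welling11} M.~Welling and Y.~W.~Teh. Bayesian learning via stochastic gradient Langevin dynamics. \emph{ICML}, 2011.

\end{thebibliography}
\end{document}
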